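# Learning the finite languages with small grammars violates every nontrivial inclusion strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Several constraints on the successive conjectures of a learner are known to leave intact the power of identification in the limit from positive data. Dual weak monotonicity and the absence of U-shapes are two of them. For infinite languages, conservativeness is a third. This paper shows that these results fail if the size of the final grammar must be bounded by a recursive function of the least possible size.

The failure is general. An *inclusion rule* constrains, by a Boolean condition, the inclusions among unions and intersections of finitely many conjectures and the target, possibly on the premise that some of these sets contain the data. The finite languages can be identified with minimal grammars. We prove that every computable learner that identifies them with recursively bounded overhead violates *every* nontrivial inclusion rule. The same holds for a class of infinite regular languages, and for probabilistic learners with any fixed positive chance of success.

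In an optimal programming system, obeying any such rule on these classes makes the worst-case grammar size grow at least like the second-order busy beaver function. This growth suffices for dual-weak-monotonic learning of every identifiable class, and for conservative learning of every identifiable class of infinite languages. For classes generated by a decidable closure operator, overgeneralization can be avoided with recursive overhead exactly when the chains in the class have bounded length.

## 1 Introduction

In Gold's model [Gol67], a machine reads a listing of the elements of an unknown language and conjectures a grammar after each item. It succeeds if its conjectures settle on one correct grammar. Along the way it may behave in ways that look unreasonable. It may *overgeneralize*, that is, conjecture a proper superset of the target. It may also give up a correct conjecture and return to it later, which is called a *U-shape*. Children acquiring a language appear to do both, and much work has asked whether a learner ever has to (see Carlucci and Case [CC13]).

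For identification in the limit, the answer has often been no. Jain and Sharma [JS98] proved that every identifiable class of r.e. languages has a dual-weak-monotonic learner (see also Kinber and Stephan [KS95]). They also proved that every identifiable class of *infinite* languages has a conservative learner, which never overgeneralizes. Baliga, Case, Merkle, Stephan, and Wiehagen [BCM+08] showed that U-shapes can always be avoided. Further constraints were shown to be harmless in [CJKS06, CM11, KP16].

The simulations in [JS98] conjecture grammars that stop working when the simulated learner is caught changing its mind, and then replace them by new ones. This uses up grammars, and there are only finitely many small grammars. One may therefore ask what remains if the final grammar has to be reasonably small.

The standard requirement of this kind is due to Freivalds [Fre75]: the size of the final grammar must be bounded by *some* recursive function of the size of the smallest grammar for the target. We call such a learner *parsimonious*. The present paper obtains the following results for computable learners. The quantitative statements refer to an optimal programming system and to the worst case over targets and texts.

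**No inclusion rule survives.** The finite languages are identified by the learner that conjectures exactly the data seen, which is conservative and strong-monotonic. They are also identified by a learner that converges to minimal grammars. We show that every parsimonious learner for them displays every finite pattern of inclusions among conjectures and target, at a time when all these conjectures explain all the data (Theorem 5). In particular it overgeneralizes and is U-shaped. The result also holds for a class of infinite regular languages and for probabilistic learners (Theorem 7). Overgeneralization and U-shapes remain necessary when the grammars are context-sensitive (Theorem 8).

**The cost can be determined.** Let $B(n)$ be the largest element of any finite language with a grammar of at most $n$ bits. This second-order busy beaver function outgrows every function computable from the halting problem. On the two classes above, any nontrivial inclusion rule forces final grammars of at least $B(n-O(1))$ bits for some languages that have $n$-bit grammars. Conversely, the two results of [JS98] quoted above can be achieved with $B(n+O(1))$ bits (Corollary 10).

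**For closure classes, chains decide the matter.** Suppose a class consists of the finitely generated closed sets of a decidable closure operator. It always has a parsimonious learner. Such a learner can avoid overgeneralization, or U-shapes, exactly when the chains in the class have bounded length (Theorem 13). For ideals of rational polynomials in $d$ variables, the cost of avoiding overgeneralization is the $d$-th iterate of the ordinary busy beaver function (Theorem 14).

Parsimony by itself has been studied by Chen [Che82], by Case, Jain, and Sharma [CJS94], by Jain and Sharma [JS94], and, with limiting recursive bounds, by Ambainis, Case, Jain, and Suraj [ACJS04]. U-shapes are known to be necessary under weaker notions of convergence [BCM+08, CCJS08]. Jain and Stephan [JS08] and Jain, Stephan, and Ye [JSY09] study how special hypothesis spaces affect conservative and non-U-shaped learning. Here the convergence is Gold's, the programming system is a standard one, and the classes are not built by diagonalization. Nonrecursive gaps in size between two ways of describing the same objects go back to Blum [Blu67] and to Meyer and Fischer [MF71]. The gaps below arise within one system of grammars, from the way the learner is allowed to reach its answer.

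Section 2 fixes notation. Section 3 defines the strategies. Section 4 contains the results, beginning with a summary in Figure 1.

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, $\subset$ is proper inclusion, and $\max\emptyset=0$. Finite objects are identified with their code numbers. The *size* $|i|$ of a number $i$ is its number of binary digits, so that $i<2^{|i|}$. The letter $c$ stands for a constant, which may change from one occurrence to the next. A function is *limiting recursive* if it is the pointwise limit of a uniformly recursive sequence of functions.

We fix an *optimal* acceptable programming system $\varphi$ [Sch74]. Thus, for every partial recursive $\psi$ of two arguments, there is a recursive $f$ with $\varphi_{f(i)}=\psi(i,\cdot)$ and $|f(i)|\le |i|+c$. The domain of $\varphi_i$ is $W_i$, and $i$ is a *grammar* for it. The finite part of $W_i$ enumerated in $s$ steps is $W_{i,s}$. For r.e. $L$, let
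$$\mathrm{size}(L)=\min\{|i| : W_i=L\}.$$
By optimality, a set that is enumerated uniformly from a parameter $p$ has a grammar of size at most $|p|+c$.

The Kolmogorov complexity of $x$ is $C(x)=\min\{|p| : \varphi_p(0)=x\}$. We use the standard inequalities $C(x)\le|x|+c$ and $C(\langle x,y\rangle)\le 2|x|+C(y)+c$, and also $C(\psi(x))\le C(x)+c$ for partial recursive $\psi$. Define
$$\beta(n)=\max\{x : C(x)\le n\},\qquad B(n)=\max\{\max W_p : |p|\le n,\ W_p\text{ finite}\}.$$
The $d$-th iterate of $\beta$ is $\beta^{(d)}$. We write $f\preceq g$ if there is a $c$ such that $f(n)\le g(n+c)$ for all large $n$.

**Lemma 1** *Let $F$ be $B$ or $\beta^{(d)}$, where $d\ge1$.*

*(a) If $h$ is recursive, then $h\circ F\preceq F$.*

*(b) If $h$ is recursive and $c$ is a constant, then $h(n+c)<F(n)$ for all large $n$. For $F=B$ this also holds if $h$ is limiting recursive.*

PROOF. For (b), the number $1+\max\{h(x):x\le 2n\}$ has complexity at most $|n|+c$, which is at most $n$ for large $n$. This proves the claim for $\beta$. In particular $\beta(n)>n$ for large $n$, so the claim follows for the iterates. If $h=\lim_s h_s$, argue in the same way with the finite r.e. set $\{1+h_s(x):x\le 2n,\ s\in N\}$.

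For (a) with $F=\beta$ or $F=B$, apply $h$ to the output of a program, or to the elements that it enumerates. The iterates follow by induction, since $h(\beta(y))\le\beta(y+c)$ for large $y$, and $y\mapsto y+c$ is recursive. ∎

### 2.2 Language Learning

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which the numbers that occur are exactly the elements of $L$. The symbol $\#$ is a pause. $T[n]$ is the initial segment of $T$ of length $n$. For a finite sequence $\sigma$, $\mathrm{len}(\sigma)$ is its length and $\mathrm{content}(\sigma)$ is the set of numbers in it. We write $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$.

**Definition 1** [Gol67] A *machine* is a recursive map $\mathbf M$ from finite sequences to $N\cup\{\bot\}$, where $\bot$ means that no conjecture is made. $\mathbf M$ *identifies* $L$ if, on every text $T$ for $L$, the values $\mathbf M(T[n])$ converge to a grammar $\mathbf M(T)$ for $L$. It identifies a class if it identifies each member.

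**Definition 2** [BB75] A sequence $\sigma$ with $\mathrm{content}(\sigma)\subseteq L$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq L$. It is *locking* if, in addition, $W_{\mathbf M(\sigma)}=L$.

**Lemma 2** [BB75] *If $\mathbf M$ identifies $L$, then $\mathbf M$ has a stabilizing sequence on $L$, and every such sequence is locking.*

**Definition 3** Let $\mathbf M$ identify $\mathcal L$. Its *cost* on $\mathcal L$ is the function
$$\mathrm{cost}(n)=\sup\{|\mathbf M(T)| : T\text{ is a text for some }L\in\mathcal L\text{ with }\mathrm{size}(L)\le n\},$$
which may take the value $\infty$. $\mathbf M$ is *parsimonious* on $\mathcal L$ if its cost is bounded by a recursive function.

Acceptable systems translate recursively into one another. Hence the statements below that exclude recursive or limiting recursive bounds under an inclusion rule hold in every acceptable system.

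## 3 Strategies

### 3.1 Inclusion Rules

**Definition 4** A *term* is built from set variables $H_1,\dots,H_m,L$ by $\cup$ and $\cap$.

(a) An *inclusion rule* has the form $\Pi\Rightarrow\Phi$. Here $\Phi$ is a Boolean combination of inclusions between terms. The premise $\Pi$ is a possibly empty conjunction of conditions $E_j\subseteq t$, where $1\le j\le m$ and $t$ is a term.

(b) $\mathbf M$ *obeys* the rule on a text $T$ for $L$ if, for all initial segments $\sigma_1\subseteq\dots\subseteq\sigma_m$ of $T$ on which $\mathbf M$ makes a conjecture, the rule is true with $H_j=W_{\mathbf M(\sigma_j)}$ and $E_j=\mathrm{content}(\sigma_j)$. It obeys the rule on $\mathcal L$ if it does so on all texts for members of $\mathcal L$.

(c) The rule is *nontrivial* if some choice of sets makes $\Phi$ false.

Every machine obeys the trivial rules. Our lower bounds assume only that a rule is obeyed on the class being learned, so they also apply to the global versions of the strategies.

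### 3.2 Examples

The following rules are nontrivial. The first six are the generalization and specialization strategies of Jantke [Jan91], Wiehagen [Wie90], and Kapur [Kap92] that are compared in [JS98]. For the others see [OSW82, BCM+08, KP16].

| Strategy | Rule |
|---|---|
| strong-monotonic | $H_1\subseteq H_2$ |
| monotonic | $H_1\cap L\subseteq H_2$ |
| weak-monotonic | $E_2\subseteq H_1\Rightarrow H_1\subseteq H_2$ |
| dual-strong-monotonic | $H_2\subseteq H_1$ |
| dual-monotonic | $H_2\subseteq H_1\cup L$ |
| dual-weak-monotonic | $E_2\subseteq H_1\Rightarrow H_2\subseteq H_1$ |
| no overgeneralization | $\neg(L\subset H_1)$ |
| cautious | $\neg(H_2\subset H_1)$ |
| decisive | $\neg(H_1=H_3\ne H_2)$ |
| non-U-shaped | $\neg(H_1=H_3=L\ne H_2)$ |

Much weaker demands, such as making at most a thousand U-shapes, are also nontrivial inclusion rules. Consistency and restrictions on memory are not of this form.

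**Definition 5** [Ang80] $\mathbf M$ is *conservative* on $T$ if $\mathbf M(\tau)=\mathbf M(\sigma)$ whenever $\sigma\subseteq\tau$ are initial segments of $T$, $\mathbf M(\sigma)\ne\bot$, and $\mathrm{content}(\tau)\subseteq W_{\mathbf M(\sigma)}$.

A conservative machine is weak-monotonic, so lower bounds for inclusion rules apply to it.

## 4 Results

Let FIN be the class of finite languages. For $D\in\mathrm{FIN}$, put
$$D^+=\{2x:x\in D\}\cup\{2x+1:x\in N\},$$
and let $\mathrm{FIN}^+$ be the class of these sets. They are infinite, and regular when written in unary.

| Class | Cost with no constraint, at most | Least cost with no overgeneralization |
|---|---|---|
| closure classes with chains of bounded length | $n+c$ | at most $n+c$ |
| ideals of $\mathbb Q[x_1,\dots,x_d]$ | $n+c$ | $\beta^{(d)}$ |
| zero-reversible languages over two letters | $n+c$ | $B$ |
| FIN and $\mathrm{FIN}^+$ | $n+c$ | $B$ |

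*Fig. 1: Sizes of final grammars. The entries $\beta^{(d)}$ and $B$ are exact up to a constant shift of the argument. In the last row, the lower bound holds under every nontrivial inclusion rule.*

We begin with a known observation (compare [JS94]).

**Proposition 3** *FIN is identifiable with minimal grammars, and $\mathrm{FIN}^+$ with cost at most $n+c$.*

PROOF. On input $\sigma$ of length $s$, output the least $e\le s$ with $W_{e,s}=\mathrm{content}(\sigma)$, or $0$ if there is none. For finite $D$, the equation $W_{e,s}=D$ holds for almost all $s$ if $W_e=D$, and for only finitely many $s$ otherwise. So the machine converges to the least grammar for $D$. Grammars for $D$ and for $D^+$ translate into each other with a constant increase in size, which gives the second claim. ∎

The lower bounds rest on the following structure.

**Definition 6** A *ladder* of width $w$ is a finite or infinite, uniformly r.e. sequence of tuples $(A_{r,1},\dots,A_{r,w})$, $r=0,1,\dots$, such that $A_{r,i}\subseteq A_{r+1,j}$ for all $i$ and $j$. The tuples are its *rungs*.

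Data drawn from any member of one rung are compatible with every member of the next. We use this to make a machine repeat its small grammars in a prescribed order. When no more repetitions can be obtained, we stop climbing. The last rung then has short grammars, however high it is, because a grammar can simply follow the climb.

Fix a machine $\mathbf M$ and a number $k\ge1$. For $G=(g_1,\dots,g_k)$, let $\mathrm{depth}(G,\sigma)$ be the largest $\ell$ such that the first $\ell$ terms of the periodic sequence
$$g_1,\dots,g_k,g_1,\dots,g_k,\dots$$
form a subsequence of the outputs of $\mathbf M$ on the initial segments of $\sigma$. Put
$$\Psi_b(\sigma)=\sum_{G\in\{0,\dots,b\}^k}\min(\mathrm{depth}(G,\sigma),\,kb).$$
This quantity is computable, does not decrease when $\sigma$ is extended, and is at most $kb(b+1)^k$. Moreover, for $\sigma\subseteq\tau$, the difference $\Psi_b(\tau)-\Psi_b(\sigma)$ is nondecreasing in $b$.

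The following procedure takes a ladder and a recursive nondecreasing sequence $b_0,b_1,\dots$, and enumerates sets $X_1,\dots,X_w$.

> **Begin** Climb
>
> Let $\sigma_0$ be the empty sequence, and go to round 0.
>
> **Round** $r$
>
> 1. For each $i$, start enumerating $A_{r,i}$ into $X_i$, and let $T_{r,i}$ be a uniformly recursive text for $A_{r,i}$ that extends $\sigma_r$.
> 2. Search for $i$, $s$, and $t\ge\mathrm{len}(\sigma_r)$ such that $\Psi_{b_s}(T_{r,i}[t])>\Psi_{b_s}(\sigma_r)$.
> 3. If they are found, let $\sigma_{r+1}=T_{r,i}[t]$ and go to round $r+1$.
>
> **End** Climb

The enumerations started in step 1 continue in parallel with everything else. By induction and the ladder property, $\mathrm{content}(\sigma_r)\subseteq\bigcap_iA_{r,i}$, so the texts in step 1 exist.

**Lemma 4** *Suppose that $b=\lim_s b_s$ is finite, and that the ladder has width $k$ and more than $kb(b+1)^k$ rungs. Then $(X_1,\dots,X_k)$ is a rung, and at least one of the following holds.*

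*(a) For some $i$ there is a text for $X_i$ on which $\mathbf M$ outputs a grammar $g\le b$ for $X_i$ only finitely often.*

*(b) There are grammars $g_i$ for $X_i$ and a sequence $\sigma$ with $\mathrm{content}(\sigma)\subseteq\bigcap_iX_i$ such that the outputs of $\mathbf M$ along $\sigma$ contain $b$ successive copies of $g_1,\dots,g_k$ as a subsequence.*

PROOF. Each completed round raises $\Psi_b$ by at least 1. Hence there is a last round $r$, and the ladder is not exhausted. Then $X_i=A_{r,i}$ for all $i$.

Suppose that (a) fails. For each $i$, choose a grammar $g_i\le b$ for $X_i$ that $\mathbf M$ outputs on $T_{r,i}$ strictly after $\sigma_r$. Let $G=(g_1,\dots,g_k)$ and $\ell=\mathrm{depth}(G,\sigma_r)$.

Assume $\ell<kb$, and let $i=(\ell\bmod k)+1$. Then $g_i$ is the next term of the periodic sequence, so the depth of $G$ increases along $T_{r,i}$, and with it $\Psi_b$. The search in round $r$ therefore succeeds, a contradiction. Thus $\ell\ge kb$, and (b) holds with $\sigma=\sigma_r$. ∎

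We can now prove the main theorem.

**Theorem 5** *Let $\mathcal L$ be FIN or $\mathrm{FIN}^+$. If $\mathbf M$ identifies $\mathcal L$ and obeys some nontrivial inclusion rule on $\mathcal L$, then its cost satisfies $\mathrm{cost}\succeq B$. In particular, the cost has no recursive or limiting recursive bound.*

PROOF. Let the rule be $\Pi\Rightarrow\Phi$, with variables $H_1,\dots,H_m,L$, and let $k=m+1$. Take sets that make $\Phi$ false. Choose one witness for each false inclusion occurring in $\Phi$, and restrict all the sets to these witnesses. No inclusion in $\Phi$ changes its truth value. After renaming, we have sets $S_1,\dots,S_k\subseteq\{0,\dots,q-1\}$, for some $q\ge 1$, that falsify $\Phi$, with $S_k$ in the role of $L$.

For $S\subseteq\{0,\dots,q-1\}$, define
$$A_r(S)=\{x:x<qr\}\cup\{qr+x:x\in S\}.\tag{1}$$
In the case of $\mathrm{FIN}^+$, use $A_r(S)^+$ instead. The map $A_r$ is injective and preserves unions and intersections. So the sets $A_{r,i}=A_r(S_i)$ form an infinite ladder in $\mathcal L$, and every rung falsifies $\Phi$.

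Given a large $n$, choose $p$ with $|p|\le n$, $W_p$ finite, and $\max W_p=B(n)$. Run Climb with $b_s=2^{\max W_{p,s}}$, so that $b=2^{B(n)}$. The sets $X_i$ are enumerated uniformly from $p$. Therefore $\mathrm{size}(X_i)\le n+c$, where $c$ depends only on $\mathbf M$ and the rule.

Suppose that case (b) of Lemma 4 holds, and extend $\sigma$ to a text for $X_k$. On this text $\mathbf M$ conjectures $X_1,\dots,X_m$ in this order, while the data lie in every $X_i$ and hence in the value of every term. Thus $\Pi$ is true and $\Phi$ is false, contrary to assumption.

So case (a) holds. On some text for some $X_i$, the final grammar exceeds $2^{B(n)}$. Hence $\mathrm{cost}(n+c)>B(n)$. The last assertion follows from Lemma 1(b). ∎

Remark: Convergence plays almost no part in this proof. It is enough that, on every text, correct grammars within the size bound are output infinitely often. The lower bound therefore also applies to vacillatory and behaviourally correct learners that meet the size bound in this weak sense.

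**Corollary 6** *Let $\mathbf M$ identify FIN or $\mathrm{FIN}^+$ with a limiting recursive bound on its cost. There is a $c$ such that, for all large $n$, some member $L$ with $\mathrm{size}(L)\le n+c$ has a text on which $\mathbf M$ alternates at least $B(n)$ times between one grammar for $L$ and one grammar for a proper superset of $L$.*

PROOF. Run the preceding construction with $k=2$, $S_1=\emptyset$, and $S_2=\{0\}$. For large $n$, Lemma 1(b) excludes case (a) of Lemma 4. Case (b) gives the claim with $L=X_1$. ∎

We next show that tossing coins does not help, even if a very small chance of success is accepted. A *probabilistic machine* $\mathbf M^\omega$ may read a sequence $\omega$ of fair random bits, and halts for every $\omega$ and every input.

We use the following consequence of a theorem of Gunderson, Rödl, and Sidorenko [GRS99]. For all $q$ and $\eta>0$ there is a $Q$ with this property: for every family of at least $\eta2^Q$ subsets of a $Q$-element set, there are pairwise disjoint sets $Y,Z_0,\dots,Z_{q-1}$, with each $Z_x$ nonempty, such that the family contains $Y\cup\bigcup_{x\in S}Z_x$ for every $S\subseteq\{0,\dots,q-1\}$.

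**Theorem 7** *Let $\mathcal L$ be FIN or $\mathrm{FIN}^+$. Fix a probabilistic machine, a nontrivial inclusion rule, and $\varepsilon>0$. There is a $c$ such that, for all large $n$, some $L\in\mathcal L$ with $\mathrm{size}(L)\le n+c$ has a text on which the following event has probability less than $\varepsilon$: the machine obeys the rule and converges to a grammar for $L$ of size at most $B(n)$.*

PROOF. Call the event *success*, and assume that $\varepsilon$ is rational. Take $k$, $q$, $p$, and $b_s$ as in Theorem 5. Choose $Q$ for $q$ and $\eta=\varepsilon/2$. The map $S\mapsto Y\cup\bigcup_{x\in S}Z_x$ is injective and preserves unions and intersections. Hence every family of at least $\eta2^Q$ subsets of $\{0,\dots,Q-1\}$ contains the members of a $k$-tuple that falsifies $\Phi$.

Use (1), with $Q$ in place of $q$, to form a ladder of width $2^Q$ with one column for each subset. Run Climb with two changes. Replace $\Psi$ by its expectation over $\omega$, which is a computable rational number. In step 2, require an increase of more than $\varepsilon2^{-Q-2}$. Again there is a last round $r$, and the members of its rung have size at most $n+c$.

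Suppose that success has probability at least $\varepsilon$ on each of the texts $T_{r,i}$. Then, with probability at least $\varepsilon/2$, the machine $\mathbf M^\omega$ succeeds on at least a fraction $\varepsilon/2$ of them. Fix such an $\omega$. Among its successful texts there are $k$, not necessarily distinct, whose languages falsify $\Phi$. Let $G$ be the tuple of its final grammars on them. The entries of $G$ are at most $b$.

For this $\omega$ we have $\mathrm{depth}(G,\sigma_r)<k$, since otherwise $\mathbf M^\omega$ would violate the rule on the $k$-th of these texts. As in Lemma 4, the value of $\Psi_b$ for $\mathbf M^\omega$ therefore increases along at least one text $T_{r,i}$.

By monotone convergence, the limiting expected increases along the $2^Q$ texts sum to at least $\varepsilon/2$. One of them is at least $\varepsilon2^{-Q-1}$. So the search in round $r$ succeeds, a contradiction. ∎

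One might suspect that these effects come from grammars whose membership problem is undecidable. For overgeneralization and U-shapes they do not. In the next theorem, the positive integer $x$ stands for the word $a^x$, and a context-sensitive grammar is identified with its code.

**Theorem 8** *The finite subsets of $a^+$ are identifiable with smallest context-sensitive grammars. Suppose that $\mathbf M$ conjectures context-sensitive grammars and identifies these languages, with final grammars whose size is bounded by a limiting recursive function of the least such size. Then, on this class, $\mathbf M$ both overgeneralizes and makes U-shapes.*

PROOF. For the first claim, on input $\sigma$ output the least grammar that agrees with $\mathrm{content}(\sigma)$ on all words of length at most $\mathrm{len}(\sigma)$.

For the second, let $h$ be the bound, which we may take to be nondecreasing. Given $p$, a Turing machine with $p$ in its finite control starts with $D_0=\emptyset$ and the empty sequence $\sigma_0$. In round $r$ it does the following.

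1. It searches for $s$ and an extension $\tau$ of $\sigma_r$ by pauses such that $\mathbf M(\tau)$ is an unmarked grammar at most $\max W_{p,s}$. It marks this grammar.
2. It takes the least $x$ that exceeds both $\max D_r$ and the number of tape cells used so far. It sets $D_{r+1}=D_r\cup\{x,x+1\}$.
3. It extends $\tau$ by $x$ and then by pauses, until $\mathbf M$ outputs a grammar that does not generate $x+1$. It then appends $x+1$ to obtain $\sigma_{r+1}$.

Step 3 ends because $\mathbf M$ identifies $D_r\cup\{x\}$.

Take $|p|\le n$ with $W_p$ finite and $\max W_p=B(n)$. Only finitely many grammars can be marked, so there is a last round $u$. Each element of $D_u$ is added within space linear in that element. Hence a linear bounded automaton for $D_u$, and so a context-sensitive grammar [Kur64], is computable from $p$. Its size is at most $f(n)$ for some recursive $f$.

Let $g$ be the final grammar of $\mathbf M$ on $\sigma_u\#\#\cdots$. For large $n$ we have $g<2^{h(f(n))}<B(n)$, by Lemma 1(b). Since round $u$ is the last, $g$ was marked in some round $r<u$. At that point $\mathbf M$ conjectured $D_u$ on the data $D_r\subset D_u$, so it overgeneralizes on $D_r$. In step 3 of that round it then conjectured a language other than $D_u$, so it makes a U-shape on $D_u$. ∎

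We turn to upper bounds. For a language $L$ identified by $\mathbf M$, let
$$\mathrm{lock}_{\mathbf M}(L)=\min\{C(\sigma):\sigma\text{ is a locking sequence for }\mathbf M\text{ on }L\}.$$
The next theorem shows that this quantity governs the size of conservative grammars. Its construction combines the self-halting grammars of [JS98] with the choice of a least locking sequence, as in [Ful90]. The additional point is to name sequences by short programs and to record very little about the names passed over.

**Theorem 9** *(a) If $\mathbf M$ identifies $\mathcal L$ and is conservative on $\mathcal L$, then $|\mathbf M(T)|\ge\mathrm{lock}_{\mathbf M}(L)-c$ for every $L\in\mathcal L$ and every text $T$ for $L$.*

*(b) For every $\mathbf M$ there are machines $\mathbf M_1$ and $\mathbf M_2$ that are, respectively, dual-weak-monotonic and conservative on all texts, and have the following properties. $\mathbf M_1$ identifies every language that $\mathbf M$ identifies. Both identify every infinite $L$ that $\mathbf M$ identifies, with a final grammar of size at most $2\,\mathrm{lock}_{\mathbf M}(L)+c$.*

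PROOF. (a) Given $g=\mathbf M(T)$, search for a $\sigma$ with $\mathbf M(\sigma)=g$ and $\mathrm{content}(\sigma)\subseteq W_g$. One exists, and by conservativeness it is locking. Its complexity is at most $|g|+c$.

(b) Let $\gamma_{2i}$ be the sequence with code $i$, and let $\gamma_{2i+1}$ be the sequence with code $\varphi_i(0)$, if this is defined. Sequences with even names count as computed in zero steps. For a finite set $E$ and a number $n$, we use the following terms.

- The name $p$ is *visible* at $(E,n)$ if $\gamma_p$ is computed within $n$ steps and $\mathrm{content}(\gamma_p)\subseteq E$.
- The pair $(E,n)$ *refutes* $p$ if some $\tau\supseteq\gamma_p$ of length at most $n$, with content in $E$, has $\mathbf M(\tau)\ne\mathbf M(\gamma_p)$.
- The *key* of $(E,n)$ is $(p,j)$, where $p$ is the least visible unrefuted name and $j$ is the number of visible names below $p$.
- The pair $(E,n)$ *breaks* a key $(p,j)$ if it refutes $p$, or if more than $j$ names below $p$ are visible.

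The key exists, because the sequence of $n$ pauses cannot be refuted. It is computable. Visibility, refutation, and breaking persist when $E$ and $n$ grow. No pair breaks its own key.

If the key changes as $E$ and $n$ grow, then the old key $(p,j)$ is broken. Otherwise the visible names below $p$ would be the same as before and still refuted, while $p$ would still be visible and unrefuted.

For a key $\kappa=(p,j)$, let $g=\mathbf M(\gamma_p)$, reading $W_\bot$ as $\emptyset$. Let $P(\kappa)$ be a grammar for
$$\bigcup\{W_{g,s} : (W_{g,s},s)\text{ does not break }\kappa\}.$$
Since $j\le p$, the key can be coded by a number below $(p+1)^2$. We may therefore take $|P(\kappa)|\le2|p|+c$.

Suppose that $(E,n)$ breaks $\kappa$. Then so does $(W_{g,s},s)$ for every $s\ge n$ with $E\subseteq W_{g,s}$. Consequently $E\subseteq W_{P(\kappa)}$ holds exactly if $E$ lies in the part contributed by the stages $s<n$, and in that case no later stage contributes. So the inclusion is decidable, and it implies that $W_{P(\kappa)}$ is finite.

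On a text $T$, let $E_n=\mathrm{content}(T[n])$ and let $\kappa_n$ be the key of $(E_n,n)$. Call $n$ *trapped* if, for some $n'<n$, the pair $(E_n,n)$ breaks $\kappa_{n'}$ and $E_n\subseteq W_{P(\kappa_{n'})}$. This is decidable. At an untrapped time $n$, both machines output $P(\kappa_n)$. At a trapped time, $\mathbf M_1$ outputs a canonical grammar for $E_n$, and $\mathbf M_2$ repeats its previous conjecture.

*The constraints.* Suppose that $P(\kappa)$ has been output, and that at a later time the data still lie in $W_{P(\kappa)}$. At that time either the key is $\kappa$ or the time is trapped. Hence $\mathbf M_2$ keeps $P(\kappa)$ as long as the data lie in its language, and $\mathbf M_1$ conjectures only subsets of that language. If $\mathbf M_1$ conjectures $E_n$ at a trapped time, it stays trapped and keeps this conjecture until a new datum appears. Thus $\mathbf M_2$ is conservative and $\mathbf M_1$ is dual-weak-monotonic.

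*Identification.* Let $T$ be a text for a language $L$ identified by $\mathbf M$. Let $p$ be the least name of a stabilizing sequence on $L$, and let $j$ count the smaller names of sequences with content in $L$. By Lemma 2, $p$ exists and $\gamma_p$ is locking. Also $|p|\le\mathrm{lock}_{\mathbf M}(L)+1$.

The smaller names just counted eventually become visible and refuted. So the keys converge to $\kappa_L=(p,j)$. No pair $(E,n)$ with $E\subseteq L$ breaks $\kappa_L$, and hence $W_{P(\kappa_L)}=L$.

If $L$ is infinite, each of the finitely many earlier keys traps only finitely many times, since a trapping key has a finite language. Both machines then converge to $P(\kappa_L)$. If $L$ is finite, then from some point on all times are trapped or none is. In either case $\mathbf M_1$ converges to a grammar for $L$. ∎

This determines the worst-case cost of Theorem 19 and Corollary 20 of [JS98].

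**Corollary 10** *Every identifiable class has a dual-weak-monotonic learner with $\mathrm{cost}\preceq B$. Every identifiable class of infinite languages has a conservative learner with $\mathrm{cost}\preceq B$. On $\mathrm{FIN}^+$, every learner of either kind has $\mathrm{cost}\succeq B$.*

PROOF. Use the machines of Theorem 9(b), and let $W_e=L$ be in the class. The keys of the pairs $(W_{e,s},s)$ converge to $\kappa_L$. The grammars $P(\kappa)$ of these keys therefore form a finite set, enumerated uniformly from $e$. Hence $P(\kappa_L)\le B(|e|+c)$. If $L$ is finite, the same argument applies to the canonical grammars of the sets $W_{e,s}$. The lower bound is Theorem 5. ∎

The two parts of Theorem 9 also give a characterization.

**Corollary 11** *A class of infinite languages has a conservative parsimonious learner if and only if it is identified by some $\mathbf M$ for which $\mathrm{lock}_{\mathbf M}(L)$ is bounded on the class by a recursive function of $\mathrm{size}(L)$.*

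We finally consider the classes for which learning by generalization is most natural.

**Definition 7** Let $\mathrm{cl}$ assign a language to each finite set. Suppose that $D\subseteq\mathrm{cl}(D)$, that $D'\subseteq\mathrm{cl}(D)$ implies $\mathrm{cl}(D')\subseteq\mathrm{cl}(D)$, and that $x\in\mathrm{cl}(D)$ is decidable in $x$ and $D$. Then $\mathcal L=\{\mathrm{cl}(D):D\text{ finite}\}$ is a *closure class*. For $L\in\mathcal L$, put
$$\mathrm{gen}(L)=\min\{C(D):\mathrm{cl}(D)=L\}.$$

Inclusion between members given by generators is decidable. Examples are FIN, $\mathrm{FIN}^+$, the subspaces of $\mathbb Q^d$, the ideals of $\mathbb Q[x_1,\dots,x_d]$, and Angluin's zero-reversible languages [Ang82].

**Theorem 12** *Let $\mathcal L$ be a closure class.*

*(a) Some machine identifies $\mathcal L$ with cost at most $n+c$.*

*(b) Some strong-monotonic machine identifies each $L\in\mathcal L$ with a final grammar of size at most $\mathrm{gen}(L)+c$. Its cost is $\preceq B$.*

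*(c) If a machine identifies $\mathcal L$ without overgeneralization, each of its final grammars for $L\in\mathcal L$ has size at least $\mathrm{gen}(L)-c$.*

PROOF. (a) Let $f(e)$ be a grammar of size at most $|e|+c$ for $\bigcup_s\mathrm{cl}(W_{e,s})$. On input $\sigma$ of length $s$, output $f(e)$ for the least $e\le s$ with $\mathrm{cl}(W_{e,s})=\mathrm{cl}(\mathrm{content}(\sigma))$, or $0$ if there is none.

On a text for $L$, the right side is eventually $L$. The left side increases with $s$, so it equals $L$ either for almost all $s$ or for only finitely many. The machine converges to $f(e)$ for the least $e$ of the first kind. This is a grammar for $L$, and every grammar for $L$ is of the first kind.

(b) Let $f(p)$ be a grammar of size at most $|p|+c$ for the closure of the finite set $\varphi_p(0)$. On input $\sigma$ of length $s$, output $f(p)$ for the least $p\le s$ that prints a generating set of $\mathrm{cl}(\mathrm{content}(\sigma))$ within $s$ steps. If there is none, output a canonical grammar for this closure. Every conjecture denotes the closure of the data, and the machine converges as required.

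If $W_e=L$, the sets $W_{e,s}$ at which the closure takes a new value form a finite collection, enumerated uniformly from $e$. One of them generates $L$. Its code is at most $B(|e|+c)$, and the bound on the cost follows from Lemma 1(a).

(c) Given a final grammar $g$ for $L$, search for a $\sigma$ on which the machine outputs $g$ and whose content lies in $W_g$. The language $\mathrm{cl}(\mathrm{content}(\sigma))$ belongs to $\mathcal L$ and is contained in $L$. It equals $L$, since otherwise the machine overgeneralizes on it. Thus $\mathrm{gen}(L)\le|g|+c$. ∎

A strong-monotonic machine neither overgeneralizes nor makes U-shapes on a class that it identifies. The next theorem is therefore a dichotomy.

**Theorem 13** *Let $\mathcal L$ be a closure class.*

*(a) If the chains in $\mathcal L$ have bounded length, then $\mathcal L$ has a strong-monotonic learner with cost at most $n+c$.*

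*(b) Otherwise, every learner for $\mathcal L$ that avoids overgeneralization, or avoids U-shapes, has $\mathrm{cost}\succeq\beta$, and so is not parsimonious.*

*(c) If $\mathcal L$ contains a uniformly r.e., infinite, strictly ascending chain, then every such learner has $\mathrm{cost}\succeq B$.*

PROOF. (a) Let $W_e=L$. A generating set for $L$ is computable from $e$ and the number of times that $\mathrm{cl}(W_{e,s})$ changes. This number is bounded, so $\mathrm{gen}(L)\le|e|+c$. Apply Theorem 12(b).

(b) For large $n$, take $|p|\le n$ with $\varphi_p(0)=\beta(n)$. From $p$, compute $b=2^{\beta(n)}$, and search for a chain $K_0\subset K_1\subset\cdots$ in $\mathcal L$ with $4b(b+1)^2+2$ members. The pairs $(K_{2r},K_{2r+1})$ form a ladder to which Lemma 4 applies, with $k=2$ and $b_s=b$.

We obtain members $X_1\subset X_2$ of size at most $n+c$. Case (b) of the lemma would give both an overgeneralization and a U-shape on $X_1$. So case (a) holds, and $\mathrm{cost}(n+c)>\beta(n)$.

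(c) Form an infinite ladder from the chain in the same way, and choose $b_s$ as in Theorem 5. ∎

Part (c) applies to the zero-reversible languages over two letters, which include the sets $\{a^iba^i:i\le r\}$. The last theorem shows that infinitely many of the levels between (a) and (c) occur in familiar classes. Its rank function reflects the mind change bound $\omega^d$ of Stephan and Ventsov [SV01], and counts the standard pairs of [STV95].

**Theorem 14** *Let $d\ge1$. The ideals of $\mathbb Q[x_1,\dots,x_d]$ have a strong-monotonic learner with $\mathrm{cost}\preceq\beta^{(d)}$. Every learner for them that avoids overgeneralization has $\mathrm{cost}\succeq\beta^{(d)}$.*

PROOF. By Theorem 12 and Lemma 1(a), it suffices to estimate the largest value of $\mathrm{gen}(I)$ among ideals $I$ with $\mathrm{size}(I)\le n$.

*A rank function.* Fix a monomial order. For a nonzero ideal $I$, let $\Delta(I)\subset N^d$ consist of the exponents of the monomials that are not leading monomials of elements of $I$. This set is closed downward. It is computable from generators by means of a Gröbner basis, and it shrinks strictly when $I$ grows strictly.

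A *flat* is a subset of $N^d$ obtained by fixing some coordinates and leaving the others free. Let $t$ bound the exponents in a Gröbner basis. In a flat contained in $\Delta(I)$, any coordinate fixed at a value at least $t$ can be freed. Hence $\Delta(I)$ has finitely many maximal flats, and they can be computed. Let $\rho(I)\in N^d$ list their numbers in dimensions $d-1,\dots,0$.

Suppose $I\subset I'$. Each of $\Delta(I)$ and $\Delta(I')$ is the union of its maximal flats, so there is a highest dimension in which their maximal flats differ. In that dimension, every maximal flat of $\Delta(I')$ is maximal in $\Delta(I)$, because the maximal flats of higher dimension agree. Therefore $\rho(I')$ is lexicographically smaller than $\rho(I)$.

*Upper bound.* Let $W_e=I\ne\{0\}$ with $|e|\le n$, and let $\rho(I)=(a_1,\dots,a_d)$. Let $I_s$ be the ideal generated by $W_{e,s}$. For $0\le j\le d$, let $s_j$ be the first $s$ such that $I_s$ is nonzero and $\rho(I_s)$ begins with $a_1,\dots,a_j$. Then $I_{s_d}=I$. Put $m_j=C(\langle e,s_j\rangle)$, so that $m_0\le n+c$.

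The stage $s_{j+1}$ is computable from $e$, $s_j$, and $a_{j+1}$. Moreover, $a_{j+1}$ is at most the corresponding coordinate of $\rho(I_{s_j})$. Hence $m_{j+1}$ is bounded by a number computable from $\langle e,s_j\rangle$, and so
$$m_{j+1}\le\beta(m_j+c).$$
By Lemma 1(a), $\mathrm{gen}(I)\le\beta^{(d)}(n+c)$ for large $n$.

*Lower bound.* For $\alpha\in N^d$, let $J_\alpha$ be the ideal spanned by the monomials whose exponents are lexicographically at least $\alpha$. It grows as $\alpha$ decreases. The vector $\alpha$ is the least exponent occurring in any generating set, so $C(\alpha)\le\mathrm{gen}(J_\alpha)+c$.

Take $|p|\le n$ with $\varphi_p(0)=\beta(n)$. Put $u_j=\beta^{(j)}(n)$. Let $\alpha=(\alpha_1,\dots,\alpha_d)$, where $\alpha_j$ is the number of programs of size at most $u_j$ that diverge on input $0$.

From $p$ we approximate $\alpha$ as follows. Let $u_1^s=u_1$. Run the programs of size at most $u_j^s$ for $s$ steps. Let $\alpha_j^s$ be the number that have not halted, and let $u_{j+1}^s$ be the largest output of the others.

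If $j$ is the first coordinate in which $\alpha^{s+1}$ differs from $\alpha^s$, then $u_j^{s+1}=u_j^s$, and so that coordinate has decreased. Thus $\alpha^s$ descends lexicographically to $\alpha$. It follows that $J_\alpha=\bigcup_sJ_{\alpha^s}$ has size at most $n+c$.

From $p$ and $\alpha$ one can compute $u_2,\dots,u_{d+1}$ in turn, by waiting until all but $\alpha_j$ of the programs of size at most $u_j$ have halted. By the definition of $\beta$, we have $C(u_{d+1}+1)>u_d$. Therefore
$$\mathrm{gen}(J_\alpha)\ge\beta^{(d)}(n)-2n-c.$$
For large $n$, the right side is at least $\beta^{(d)}(n)/2$ by Lemma 1(b), and hence at least $\beta^{(d)}(n-c)$ by Lemma 1(a). ∎

This establishes all the entries of Figure 1.
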